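# A Short Proof of a Global Attractivity Criterion for Lotka-Volterra Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis gave matrix conditions and an invariance condition under which every bounded solution of a Lotka-Volterra system that stays away from the boundary converges to the interior equilibrium point. He also gave two sets of sign conditions under which all bounded positive solutions converge. We give a short proof of all three statements, in every dimension. The key observation is that two equations among the hypotheses imply a matrix inequality of the same form as another hypothesis. As a result, one differentiation formula supplies all the Lyapunov functions, no trapping region is needed, and persistence follows by adding three bounds. One of the sign conditions turns out to be unnecessary.

## 1. Introduction

A basic question about a Lotka-Volterra model is whether its positive solutions approach a state of coexistence. For interaction matrices of arbitrary size and sign pattern, two well-known answers are the following.

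**(A)** The Volterra-Lyapunov conditions (see [2, 3]), which ask for a diagonal solution of a Lyapunov inequality.

**(B)** The eigenvector conditions of Baigent and Hou [1], which carry the split Lyapunov method of Zeeman and Zeeman [10] from competitive systems to permanent ones.

Karafyllis [4, Theorem 1] found a criterion that includes both, and used it to settle an example left open in [1]. More recently, Wang, Shao and Dai [8] proved global stability for three species with a D-stable interaction matrix by a different modification of the Volterra function. We know of no proof of the criterion in [4] other than the original one.

That proof builds a composite Lyapunov function containing the logarithm of an affine function $S$ of the state. It then traps the solution in a region where $S\ge\varepsilon>0$, and establishes persistence through two separate estimates of the composite function.

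This note gives a simpler proof of the whole theorem. We show that one ingredient of the composite function, evaluated at three choices of its parameters, is enough. The three resulting functions are smooth on the entire open orthant, and each controls one linear combination of the logarithms of the populations.

The ingredient and its differentiation formula are taken from [4], and we derive the formula again below. It generalizes the Volterra function. Related expressions made of monomials and affine functions occur in the split Lyapunov method [1, 10] and as first integrals [7]. The passage from monotone functions to limit sets is LaSalle's argument [6]. Our contribution is the use of identity (8) below and the shorter proof that it allows.

Section 2 states the theorem. Section 3 compares the two proofs and gives two examples. Section 4 contains the complete proof and does not depend on Section 3. Section 5 concludes.

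**Notation.**

- Inequalities between vectors are componentwise. We write $\mathbb{R}^n_+=\{x\in\mathbb{R}^n: x\ge0\}$ and $1_n=(1,\dots,1)^T$.
- $\operatorname{diag}(w)$ is the diagonal matrix with diagonal $w$, and $M^S=\frac12(M+M^T)$ for a square matrix $M$.
- A dot denotes differentiation along solutions. The set $\omega(x_0)$ consists of the limit points, as $t\to+\infty$, of the solution starting at $x_0$.

## 2. Main Results

Suppose that the Lotka-Volterra system

$$\dot y=\operatorname{diag}(y)(r+By),\qquad y\in\mathbb{R}^n_+, \tag{1}$$

has an equilibrium point $y^*>0$. In the variables $x_i=y_i/y_i^*$, with $A=B\operatorname{diag}(y^*)$, it becomes

$$\dot x=\operatorname{diag}(x)Az,\qquad z:=x-1_n. \tag{2}$$

The abbreviation $z=x-1_n$ is used throughout. A solution with $x(0)>0$ remains in $\operatorname{int}(\mathbb{R}^n_+)$ and is called *positive*. It is *bounded* if it is defined and bounded on $[0,+\infty)$, and *strongly persistent* if $\liminf_{t\to+\infty}x_i(t)>0$ for every $i$. The point $1_n$ is *globally attractive* if all positive solutions converge to it.

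**Theorem 1 (Karafyllis [4], with one hypothesis of (c) removed):** *Let $\kappa,\mu>0$, $g,\delta\ge0$, $b\in\mathbb{R}$, $p,q,k\in\mathbb{R}^n$ and $\beta\in\mathbb{R}^n_+$. Assume that*

$$R=\left(\left(\operatorname{diag}(k)+bkk^T\right)A\right)^S\quad\text{and}\quad Q=\left(\operatorname{diag}(q)A-\delta pp^T\right)^S$$

*are negative semidefinite, and that*

$$\mu\ge\beta^T1_n-\kappa g, \tag{3}$$

$$\left(\operatorname{diag}(p)A+(\beta-gp)p^T\right)^S=0, \tag{4}$$

$$A^Tp=-(\mu-g\kappa)p-\kappa\beta. \tag{5}$$

*Let $F\subseteq\mathbb{R}^n_+$ be closed, and assume that each positive solution of (2) defined on $[0,+\infty)$ lies in $F$ for all large $t$. Assume also that the largest invariant subset $J$ of*

$$C=\left\{x\in F:\ z^TRz=z^TQz=p^Tz=0\right\} \tag{6}$$

*satisfies $J\cap\operatorname{int}(\mathbb{R}^n_+)=\{1_n\}$.*

*Then a bounded positive solution of (2) with $x(0)=x_0$ has $\omega(x_0)=\{1_n\}$ in each of the following cases:*

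**(a)** *the solution is strongly persistent;*

**(b)** *$b=0$, $p\le0$, and $q+k>c^*p$ for some $c^*>0$;*

**(c)** *$b<0$, $k\ge0$, $bk^T1_n>-1$, $p\le0$, and $q+k>c^*p$ for some $c^*>0$.*

In [4], case (c) also assumes $q\ge c^*p$. Otherwise the statements are the same.

The proof uses the following functions on $\operatorname{int}(\mathbb{R}^n_+)$, where $w\in\mathbb{R}^n$ and $a\in\mathbb{R}$:

$$L_w(x)=\sum_{i=1}^n w_i\ln x_i,\qquad V_{w,a}(x)=(w^Tz)\,e^{aL_w(x)}-\int_0^{L_w(x)}e^{as}\,ds. \tag{7}$$

The hypothesis on $R$ says that $V_{k,b}$ is non-increasing along solutions. We shall see that (4) and (5) imply

$$\left(\left(\operatorname{diag}(p)-\frac1\kappa pp^T\right)A\right)^S=\frac\mu\kappa\,pp^T. \tag{8}$$

The left side is the matrix $R$ with $(k,b)$ replaced by $(p,-1/\kappa)$. Thus (4) and (5) give a second monotone member of the same family.

**Remark 1:** The proof of (a) uses (4) and (5) only through (8), and does not use (3) or the signs of $\beta$ and $g$. Statement (a) therefore remains true with (8) in place of (3), (4) and (5).

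The following immediate consequence of Theorem 1 contains Corollaries 1, 2 and 3 of [4].

**Corollary 1:** *Under the assumptions of Theorem 1, suppose that all positive solutions of (2) are bounded. If they are all strongly persistent, or if the conditions in (b) or (c) hold, then $1_n$ is globally attractive.*

## 3. Examples and Comparison with Existing Results

We first display the monotone function given by (8) in a concrete model.

**Example 1:** With $S=1-y_1-y_2-y_3$, the three-species family in Part III of [4, Section 3] can be written as

$$\dot y_1=y_1\left(\frac S{\lambda_1}-1-\frac{y_3}d\right),\quad \dot y_2=y_2\left(\frac S{\lambda_2}-1\right),\quad \dot y_3=y_3\left(\frac S{\lambda_3}-1+\frac{y_1}d\right).$$

Here $0<\lambda_1<\lambda_2<\lambda_3$ and $d>0$ are such that an equilibrium point $y^*>0$ exists. This is a chemostat food web with nutrient $S$; see [9] for models of this type. The parameters found in [4] are $p=-y^*$, $\beta_i=y_i^*/\lambda_i$, $g=0$ and $\kappa=1/\mu=\lambda_2$. For these parameters, $\kappa+V_{p,-1/\kappa}=SP$, where $P=\prod_i(y_i/y_i^*)^{y_i^*/\lambda_2}$, and

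$$\frac d{dt}(SP)=\left(\frac S{\lambda_2}-1\right)^2P.$$

This holds for all $y>0$, whatever the sign of $S$. $\triangleleft$

**I. Relation with the Lyapunov function in [4]**

Put $S=\kappa+p^Tz$ and $G=Se^{-L_p/\kappa}$. In our notation, the function used in [4] is

$$U_c=V_{k,b}+V_{q,0}-c\kappa\ln(G/\kappa),$$

which is defined only where $S>0$. In [4] the last term is split into Volterra terms in the $x_i$ and in $S$, and its derivative takes a separate calculation. The solution must also be shown to enter and remain in a region $S\ge\varepsilon>0$.

Once the logarithm is removed, $G=\kappa+V_{p,-1/\kappa}$ belongs, up to a constant, to the family (7). Its derivative can then be read from (8), and the trapping region disappears. In case (a), the sign of $S$ plays no role. In cases (b) and (c), we need only that $S$ cannot be non-positive for all time. The differential equation for $S$ that shows this comes from [4], as does the device of absorbing $\delta(p^Tz)^2$ with a large constant $c$.

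**II. Relation with the persistence estimates in [4]**

Claims 1 and 2 in the arXiv version of [4] extract lower bounds for the populations from an upper bound for the sum $U_c$. Claim 2 needs the coefficients $q_i-cp_i$ to be non-negative, and treats zero and positive coefficients separately. We instead bound $L_{-p}$, $L_q$ and $L_k$ from below, one at a time, and add the bounds. This handles (b) and (c) together and explains why $q\ge c^*p$ can be omitted.

Our second example shows that Remark 1 does not extend to (b).

**Example 2:** Take

$$A=\begin{bmatrix}1&4\\-5&-2\end{bmatrix},\qquad p=\begin{bmatrix}-1\\-1\end{bmatrix},\qquad \beta=\begin{bmatrix}-1\\2\end{bmatrix},$$

with $\kappa=\mu=2$, $g=\delta=b=0$, $q=k=0$ and $F=\mathbb{R}^2_+$. Substitution verifies (3), (4) and (5). On the segment $C=\{x\ge0: x_1+x_2=2\}$ we have $\dot x_1+\dot x_2=-6(x_1-1)$, so $J=\{1_2\}$. Hence every hypothesis of (b) holds except $\beta\ge0$.

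The point $(5,0)^T$ is a saddle with eigenvalues $5$ and $-18$ and stable eigenvector $(-20,23)^T$. One branch of its stable manifold lies in the open quadrant. It gives a bounded positive solution that does not converge to $1_2$. $\triangleleft$

## 4. Proof of Theorem 1

We quote only one standard fact: the $\omega$-limit set of a bounded solution of a smooth autonomous system on $\mathbb{R}^n$ is non-empty, compact and invariant (see [5, Lemma 4.1]).

**Step 1: Three functions.** Since $x_i=1+z_i$, system (2) gives, for every $w\in\mathbb{R}^n$,

$$\dot L_w=w^TAz,\qquad w^T\dot z=w^TAz+z^T\operatorname{diag}(w)Az. \tag{9}$$

Differentiating (7), we obtain

$$\dot V_{w,a}=e^{aL_w}\left(w^T\dot z+a(w^Tz)\dot L_w-\dot L_w\right)=e^{aL_w}\,z^T\left(\operatorname{diag}(w)+aww^T\right)Az. \tag{10}$$

Put $u=p^Tz$, $S=\kappa+u$ and $\varphi=(\beta-gp)^Tz$. Hypotheses (4) and (5) say that

$$z^T\operatorname{diag}(p)Az=-u\varphi,\qquad p^TAz=-\mu u-\kappa\varphi. \tag{11}$$

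Subtracting $u/\kappa$ times the second equation from the first cancels $\varphi$ and leaves $(\mu/\kappa)u^2$ on the right. This proves (8). Now set

$$V=V_{k,b},\qquad W=V_{q,0}=q^Tz-L_q,\qquad G=\kappa+V_{p,-1/\kappa}=Se^{-L_p/\kappa}.$$

By (10) and (8), at every point of $\operatorname{int}(\mathbb{R}^n_+)$,

$$\dot V=e^{bL_k}z^TRz\le0,\qquad \dot W=z^TQz+\delta u^2\le\delta u^2,\qquad \dot G=\frac\mu\kappa e^{-L_p/\kappa}u^2\ge0. \tag{12}$$

Fix a bounded positive solution. From now on, bounds and monotonicity refer to values along this solution for $t\ge0$. If $L_p$ is bounded, then $c=(\delta\kappa/\mu)\sup_{t\ge0}e^{L_p/\kappa}$ is finite, and (12) gives $\dot W\le c\dot G$. Thus

$$L_p\text{ is bounded}\quad\Longrightarrow\quad G\text{ is bounded and }W-cG\text{ is non-increasing}. \tag{13}$$

**Step 2: Proof of (a).** The solution stays in a compact subset of $\operatorname{int}(\mathbb{R}^n_+)$, so $L_p$ is bounded. Since $F$ is closed, $\omega(x_0)\subseteq F\cap\operatorname{int}(\mathbb{R}^n_+)$.

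By (12) and (13), the functions $V$, $G$ and $W-cG$ are monotone. Each therefore has a limit and, by continuity, equals that limit on $\omega(x_0)$. As $\omega(x_0)$ is invariant, $\dot V=\dot G=\dot W=0$ on it. By (12), this means that $z^TRz=u=z^TQz=0$ on $\omega(x_0)$. Hence $\omega(x_0)$ is an invariant subset of $C$, and

$$\emptyset\ne\omega(x_0)\subseteq J\cap\operatorname{int}(\mathbb{R}^n_+)=\{1_n\}.$$

**Step 3: Proof of (b) and (c).** By (a), it suffices to prove strong persistence. Each of $G$, $W$ and $V$ supplies one bound.

*$L_p$ is bounded.* It is bounded below because $p\le0$ and $x$ is bounded. Suppose that $L_p\to+\infty$ along a sequence $t_j\to+\infty$. Since $S$ is bounded, $G=Se^{-L_p/\kappa}\to0$ along that sequence. As $G$ is non-decreasing, it follows that $G\le0$, and hence $S\le0$, for all $t\ge0$. Then (3), $\beta\ge0$ and $g\ge0$ give

$$\mu+\varphi=\left(\mu-\beta^T1_n+g\kappa\right)+\beta^Tx-gS\ge0.$$

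By (9) and (11), for all $t\ge0$,

$$\dot S=-\mu u-\kappa\varphi-u\varphi=\kappa\mu-S(\mu+\varphi)\ge\kappa\mu>0.$$

This contradicts the boundedness of $S$.

*$L_q$ is bounded below.* By (13), $W=q^Tz-L_q$ is bounded above, and $z$ is bounded.

*$L_k$ is bounded below.* By (12), $V$ is bounded above. In case (b) this suffices, since $V=k^Tz-L_k$. In case (c),

$$V-\frac1b=\left(k^Tz-\frac1b\right)e^{bL_k},\qquad k^Tz-\frac1b\ge-k^T1_n-\frac1b>0.$$

So $e^{bL_k}$ is bounded above, and $b<0$ gives the assertion.

Adding the three bounds shows that

$$L_q+L_k-c^*L_p=\sum_{i=1}^n(q_i+k_i-c^*p_i)\ln x_i$$

is bounded below. All the coefficients are positive and each $\ln x_i$ is bounded above, so each $\ln x_i$ is bounded below. The solution is therefore strongly persistent, and (a) applies. $\triangleleft$

## 5. Conclusions

The matrix hypotheses of Karafyllis's theorem describe the derivatives of three members of the single family (7). Treating these three functions separately proves the theorem without a trapping region. It also removes the condition $q\ge c^*p$ from (c), and shows that (3) and the signs of $\beta$ and $g$ serve only to bound $L_p$ from above in (b) and (c).

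As in [4], boundedness of the solution and the condition on $J$ remain hypotheses. It would be useful to characterize the matrices $A$ for which the family (7) contains enough monotone functions to force convergence.

## References

[1] S. Baigent and Z. Hou, "Global Stability of Interior and Boundary Fixed Points for Lotka-Volterra Systems", *Differential Equations and Dynamical Systems*, 20, 2012, 53-66.

[2] B. S. Goh, "Global Stability in Many-Species Systems", *The American Naturalist*, 111, 1977, 135-143.

[3] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[4] I. Karafyllis, "Results for Global Attractivity of Interior Equilibrium Points for Lotka-Volterra Systems", *Dynamical Systems*, 41, 2026, 441-458. Our citations and comparisons refer to the version arXiv:2512.11384.

[5] H. K. Khalil, *Nonlinear Systems*, 3rd Edition, Prentice Hall, 2002.

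[6] J. P. LaSalle, "Some Extensions of Liapunov's Second Method", *IRE Transactions on Circuit Theory*, 7, 1960, 520-527.

[7] M. Plank, "Hamiltonian Structures for the n-Dimensional Lotka-Volterra Equations", *Journal of Mathematical Physics*, 36, 1995, 3520-3534.

[8] H. A. Wang, Y. Shao and W. P. Dai, "The Hofbauer-Sigmund Conjecture for Three-Species Lotka-Volterra Systems", arXiv:2612.39706, 2026.

[9] G. S. K. Wolkowicz, "Interpretation of the Generalized Asymmetric May-Leonard Model of Three Species Competition as a Food Web in a Chemostat", *Fields Institute Communications*, 48, 2006, 279-289.

[10] E. C. Zeeman and M. L. Zeeman, "From Local to Global Behavior in Competitive Lotka-Volterra Systems", *Transactions of the American Mathematical Society*, 355, 2003, 713-734.
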